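# Head Counts of Lie-Algebraic State-Space Models: Tensor-Rank Laws, the Matrix Multiplication Exponent, and the Complete SO(3) Variety

Claude

*Autonomous unpublished manuscript*

## Abstract

One state-space layer with $m$ rotation heads tracks a finite group $G$ exactly when $G$ divides $\mathrm{SO}(3)^m$, or $\mathrm{SU}(2)^m$ for spinor heads. The least such $m$ is known for a few families, where it has a short formula and never exceeds $\log_2|G|$. We ask what this number measures in general, and find that it counts multiplications. First, for groups built from Hermitian or quadratic maps, the number of spinor heads, or of rational $\mathrm{SO}(3)$ heads, *equals* an algebraic complexity of the map. Both numbers recover the rank of every concise tensor over $\mathbb F_2$ within a factor of two. Second, an explicit group of order $3\cdot2^{5n^2}$ needs $n^{\omega_2+o(1)}$ spinor heads, where $\omega_2$ is the matrix multiplication exponent over $\mathbb F_2$. Computing head counts is NP-hard. The group of a random tensor needs $\Theta(\log^2|G|)$ heads, and dense transitions reduce its state dimension by at most a constant factor. Third, we classify all groups trackable by $\mathrm{SO}(3)$ heads. Each needs at most $(\log|G|)^{O(\log\log|G|)}$ heads at Depth 1 and at most $\log_2|G|$ at Depth 2.

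**Keywords:** State-space models; Finite division; Head count; Tensor rank; Matrix multiplication; Group varieties

## 1. Introduction

Group word problems are a standard test of state tracking in state-space models (SSMs) [2–4]. The Lie-algebraic SSMs of Jia [1] address them with independent heads

$$x_{wa,j}=\rho_{a,j}R_{a,j}\,x_{w,j},\qquad \rho_{a,j}\in[0,1],\quad R_{a,j}\in K,\quad j=1,\dots,m, \tag{1}$$

where $w$ is a word, $a$ is a token, and $K$ is $\mathrm{SO}(3)$ or $\mathrm{SU}(2)$. With a definable readout, such a layer tracks $G$ if and only if $G$ is a quotient of a finite subgroup of $K^m$. Write $m_K(G)$ for the least possible $m$.

Jia computes $m_K$ for perfect groups, abelian groups, extraspecial 2-groups and several related families. The answers depend on familiar invariants, such as Sylow ranks and the Arf invariant, and each is at most the number of bits in an element of $G$. We ask:

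> *What does the head count of a general group measure? Can it be read off from invariants of this kind, and is it proportional to the information being stored?*

The head count turns out to measure bilinear complexity. A non-commutative head supplies one product of two linear forms, and the readout takes linear combinations of these products. Our contributions are:

1. **Exact Head-Count Laws (Theorem 1).** We identify spinor head counts with the rank of a Hermitian map over $\mathbb F_4$, and rational $\mathrm{SO}(3)$ head counts with the multiplicative complexity of a quadratic map over $\mathbb F_2$. The spinor law allows arbitrary real parameters.
2. **Matrix Multiplication, NP-Hardness, and Generic Quadratic Cost (Theorem 2).** The head counts of one explicit family grow with exponent exactly $\omega_2$. No polynomial-time formula for $m_K$ exists unless P = NP. Almost all tensors give groups whose head count is quadratic in $\log|G|$.
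3. **The Complete $\mathrm{SO}(3)$ Variety and a Universal Bound (Theorem 3).** The three necessary laws of [1] are not sufficient for trackability. We give a necessary and sufficient condition, and bound the head count of every trackable group quasi-polynomially in $\log|G|$.

Section 2 discusses earlier work, Section 3 defines the targets, and Section 4 states the theorems. Sections 5–6 give the limitations and conclusion. Proofs are in Appendices A–C.

## 2. Related Work

### 2.1 Division Criteria and Head Counts

Shakerinava et al. [4] characterize the groups tracked by diagonal SSMs at finite precision. Division criteria in exact arithmetic are due to Jia [1], Shikder et al. [5], and Rochau [6], who also treats stacks with arbitrary block sizes. These criteria reduce tracking to a question about finite groups, and we take them as our starting point. The closest results to ours are the head-count formulas of [1, Theorem 2(c)(iii)]. Our proof of Theorem 1(a) begins with the Frattini argument that [1] uses to exclude the binary tetrahedral group from $\mathrm{SO}(3)^m$.

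### 2.2 Bilinear Complexity

See [7] for tensor rank and the matrix multiplication exponent. A recent preprint gives $\omega_2<2.3711$ [10]. Mirwald and Schnorr [8] study the multiplicative complexity of quadratic Boolean forms. Håstad [9] proved that tensor rank over finite fields is NP-complete. We need the special case of minimal rank and give a direct reduction for it.

Cohn and Umans [11] bound the exponent by embedding matrix multiplication in group algebras. Here the tensor instead defines the group law, as in Higman's enumeration of $p$-groups [12]. Our counting lemma adapts the linear independence argument of Rónyai, Babai and Ganapathy [16].

### 2.3 Dihedral Varieties and Sparse Fourier Lifts

Kovács [13] studies the variety generated by a finite dihedral group. The Magnus embedding [14] already implies that a 2-group with commuting squares divides some power of a dihedral group, but it uses exponentially many factors in the number of generators. Theorem 3 reduces this to a quasi-polynomial number through sparse Fourier expansions modulo 1. Such expansions also occur as phase polynomials in quantum circuit synthesis [15].

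## 3. Head Counts and Target Groups

### 3.1 Heads and Division

A finite group *divides* $K$ if it is a quotient of a finite subgroup of $K$. Let $m_K(G)$ be the least $m$ such that $G$ divides $K^m$, or $\infty$ if there is none. We write $m_{\mathbb Q}$ when $K=\mathrm{SO}(3,\mathbb Q)$. This counts heads whose matrices are rational and generate a finite group. The double covers of $\mathrm{SO}(3)$ and $\mathrm{SO}(4)$, and the inclusion $\mathrm{SU}(2)\le\mathrm{SO}(4)$, give

$$m_{\mathrm{SU}(2)}\le m_{\mathrm{SO}(3)}\le m_{\mathbb Q},\qquad m_{\mathrm{SO}(4)}\le m_{\mathrm{SU}(2)}\le 2m_{\mathrm{SO}(4)}. \tag{2}$$

Throughout, $D_4$ has order 8, $[x,y]=xyx^{-1}y^{-1}$, and $\Phi$ denotes the Frattini subgroup. In a finite 2-group, $\Phi$ is generated by the squares.

### 3.2 Quadratic and Hermitian Targets

Let $V,W$ be finite $\mathbb F_2$-spaces and $q:V\to W$ a quadratic map. Up to equivalence there is a unique central extension

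$$1\to W\to P_q\to V\to1$$

in which every lift of $x\in V$ has square $q(x)$ [18]. Call $q$ *nondegenerate* if its values span $W$ and no $v\neq0$ satisfies $q(x+v)=q(x)$ for all $x$. In that case $\Phi(P_q)=W$. The *multiplicative complexity* $\mu(q)$ is the least $k$ such that

$$q(x)=\sum_{j=1}^k a_j(x)b_j(x)\,w_j\qquad(a_j,b_j\in V^*,\ w_j\in W).$$

Write $\mathbb F_4=\mathbb F_2(\zeta)$, $\bar z=z^2$, $\operatorname{Tr}z=z+\bar z$ and $\mathrm N(z)=z\bar z$. If $V$ is an $\mathbb F_4$-space, a quadratic map $h:V\to W$ is *Hermitian* when $h(\zeta x)=h(x)$. Its *Hermitian rank* $\nu(h)$ is the least $k$ such that

$$h(x)=\sum_{j=1}^k \mathrm N(\ell_j(x))\,w_j\qquad(\ell_j:V\to\mathbb F_4\text{ linear over }\mathbb F_4,\ w_j\in W).$$

For nondegenerate $h$, let $\Gamma_h=P_h\rtimes C_3$, where a generator of $C_3$ acts as $\zeta$ on $V$ and trivially on $W$. Appendix A checks that $\nu(h)$ is finite and $\Gamma_h$ is well defined. For $h=\mathrm N$, this is the binary tetrahedral group $2T=Q_8\rtimes C_3$.

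### 3.3 Targets Defined by Tensors

Let $T:X\times Y\to W$ be bilinear over $\mathbb F_2$. Its *rank* $R(T)$ is the least number of terms in an expression $T(x,y)=\sum_ja_j(x)b_j(y)w_j$. It is *concise* if its values span $W$ and the maps $x\mapsto T(x,\cdot)$ and $y\mapsto T(\cdot,y)$ are injective. Deleting unused dimensions makes any tensor concise without changing its rank.

Let $P_T$ be the group of the quadratic map $(x,y)\mapsto T(x,y)$ on $X\oplus Y$. Lifts of $x\in X$ and $y\in Y$ have commutator $T(x,y)$. For concise $T$,

$$P_T\cong\left\{\begin{pmatrix}I_W&T(x,\cdot)&w\\0&I_Y&y\\0&0&1\end{pmatrix}:x\in X,\ y\in Y,\ w\in W\right\}. \tag{3}$$

Extending scalars gives a Hermitian map $h_T(x,y)=\operatorname{Tr}T(x,\bar y)$ on $(X\oplus Y)\otimes\mathbb F_4$. Put $\Gamma_T=\Gamma_{h_T}$.

## 4. Theoretical Results: Rank Laws, Hardness, and Classification

### 4.1 Tracking and Representation Foundations

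We use the following known results.

**Proposition 1 (Division Criteria).**

- **(a)** [1, Theorem 1(a)] Let $\eta:\Sigma^*\to G$ be a surjective homomorphism, and let $K$ be $\mathrm{SO}(3)$ or $\mathrm{SU}(2)$. Some layer (1), with a readout definable in an o-minimal expansion of the real exponential field, outputs $\eta(w)$ on every nonempty word if and only if $G$ divides $K^m$.
- **(b)** [1, Theorem 3(a)] If $A\trianglelefteq G$, a Depth-2 cascade tracks $G$ with $m_K(G/A)+m_K(A)$ heads.
- **(c)** [6, Theorem 13] Suppose that one linear-recurrent layer on $\mathbb R^D$ decides the word problem of $G$ with a uniform positive margin. Dense transitions and additive inputs are allowed. If the reachable states are bounded and the readout is continuous on their closure, then $G$ divides $\mathrm O(D)$.

**Proposition 2 (Standard Facts on Finite Groups; see [17] and [1, Proposition 2]).**

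- **(a)** A finite subgroup of $\mathrm{SO}(3)$ is cyclic, dihedral, $A_4$, $S_4$ or $A_5$. A finite 2-subgroup of $\mathrm{SU}(2)$ is cyclic or generalized quaternion. Its automorphism group is a 2-group unless it is $Q_8$.
- **(b)** A finite 2-subgroup of $\mathrm U(D)$ is conjugate to a group of monomial matrices whose nonzero entries are roots of unity.
- **(c)** Suppose a finite group maps onto a 2-group $P$, and let $F$ be a minimal subgroup that still does. Then $F$ is a 2-group, $\Phi(F)$ maps onto $\Phi(P)$, and $F/\Phi(F)\cong P/\Phi(P)$.

### 4.2 Theorem 1: Exact Head-Count Laws and Tensor Rank

**Theorem 1 (Head Count Is Algebraic Complexity; Proof in Appendix A).**

**(a) Spinor Heads.** For every nondegenerate Hermitian map $h$,
$$m_{\mathrm{SU}(2)}(\Gamma_h)=\nu(h).$$

**(b) Rational Rotation Heads.** For every nondegenerate quadratic map $q$,
$$m_{\mathbb Q}(P_q)=\mu(q).$$
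Signed permutation matrices attain this value.

**(c) Tensor Rank.** For every concise $T$,
$$\tfrac12R(T)\le m_{\mathrm{SU}(2)}(\Gamma_T)\le2R(T),\qquad \tfrac12R(T)\le m_{\mathbb Q}(P_T)\le R(T).$$

**(d) Arbitrary Real Heads on $P_T$.** Let $T$ be concise.

- *(i) Minimal rank.* We have $\dim W\le m_{\mathrm{SU}(2)}(P_T)\le m_{\mathrm{SO}(3)}(P_T)\le R(T)$. If the first inequality is an equality, then so are the others.
- *(ii) Integer lifts.* Some integer tensor congruent to $T$ modulo 2 has rank at most $2m_{\mathrm{SO}(3)}(P_T)$ over $\mathbb Q$.

### 4.3 Theorem 2: The Matrix Multiplication Exponent, NP-Hardness, and Generic Cost

Let $M_n$ denote multiplication of $n\times n$ matrices over $\mathbb F_2$, so that $R(M_n)=n^{\omega_2+o(1)}$ [7, Chapter 15]. The group $P_{M_n}$ is the Heisenberg group over $\mathrm{Mat}_n(\mathbb F_2)$, and $\Gamma_{M_n}$ has order $3\cdot2^{5n^2}$.

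**Theorem 2 (Growth and Complexity of Head Counts; Proof in Appendix B).**

**(a) Matrix Multiplication.**
$$m_{\mathrm{SU}(2)}(\Gamma_{M_n})=n^{\omega_2+o(1)},\qquad m_{\mathbb Q}(P_{M_n})=n^{\omega_2+o(1)}.$$
In particular, the groups $G=\Gamma_{M_n}$ can be tracked with $(\log|G|)^{1+o(1)}$ spinor heads if and only if $\omega_2=2$. Also, if $m$ arbitrary $\mathrm{SO}(3)$ heads track $P_{M_n}$ for one $n\ge2$, then $N\times N$ matrices over $\mathbb F_2$ can be multiplied in $N^{\log_n(2m)+o(1)}$ bit operations.

**(b) NP-Hardness.** For each $K\in\{\mathrm{SO}(3),\mathrm{SU}(2)\}$, deciding whether $m_K(G)\le k$ is NP-hard. This holds for 2-groups of class two given by unitriangular generators over $\mathbb F_2$.

**(c) Generic Quadratic Cost.** For all but a fraction $2^{-n^3/20}+3\cdot2^{n-n^2}$ of the tensors $T:\mathbb F_2^n\times\mathbb F_2^n\to\mathbb F_2^n$ with $n\ge5$, the group $P_T$ of order $2^{3n}$ divides no $\mathrm U(D)$ with $D\le n^2/20$, and
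$$n^2/40<m_{\mathrm{SU}(2)}(P_T)\le m_{\mathrm{SO}(3)}(P_T)\le n^2.$$

For these random groups, $\mathrm{SO}(3)$ heads are therefore within a constant factor of the least state dimension of any layer covered by Proposition 1(c).

### 4.4 Theorem 3: The Complete SO(3) Variety and Universal Head Bounds

**Theorem 3 (Classification and Universal Bounds; Proof in Appendix C).**

**(a) Classification.** A finite group $G$ has $m_{\mathrm{SO}(3)}(G)<\infty$ if and only if
$$G\cong A_5^{\,k}\times(E\rtimes H),$$
where $H$ satisfies $[u^2,v^2]=1$ and $E$ is a direct sum of irreducible two-dimensional $\mathbb F_2[H]$-modules. Trivial factors are allowed. There is a group of order 96 that satisfies all three laws of [1, Theorem 1(b)(ii)–(iv)] and is not of this form.

**(b) Depth-1 Bound.** Let $G\ne1$ be as in (a), let $n=\log_2|G|$, and let $S$ be a Sylow 2-subgroup. Then
$$m_{\mathrm{SO}(3)}(S)\le m_{\mathrm{SO}(3)}(G)\le m_{\mathrm{SO}(3)}(S)+\log_3|G|,\qquad m_{\mathrm{SO}(3)}(G)\le n+2n^{3+\log_2n}.$$
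If $\Phi(S)$ is elementary abelian and central in $S$, the bound improves to $O(n^2)$. This is optimal by Theorem 2(c).

**(c) Depth-2 Bound.** Every such $G$ is tracked by a Depth-2 cascade with at most $\log_2|G|$ $\mathrm{SO}(3)$ heads in total.

## 5. Discussion, Scope, and Limitations

1. **Why One Layer Needs Extra Heads.** Heads in one layer cannot read each other. Each must therefore keep its own running product, even when the target needs only a few linear combinations of those products. A second layer receives the quotient $V$ from the first and can accumulate the required combinations directly.
2. **What Remains Open.** For unrestricted $\mathrm{SO}(3)$ heads, we do not know whether $m_{\mathrm{SO}(3)}(P_q)=\mu(q)$ always holds. Rotations of order 8 or more introduce denominators into the decomposition of Theorem 1(d)(ii), so it cannot simply be reduced modulo 2. For the spinor targets $\Gamma_h$, the element of order 3 removes this possibility. We also leave a gap between $\log^2|G|$ and the quasi-polynomial bound for the worst case over the whole variety.
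3. **Scope.** The results concern exact tracking at every length. They count recurrent heads, and do not address the size of the readout or the success of training.

## 6. Conclusion

The minimal head count of a Lie-algebraic SSM is a measure of bilinear complexity. It recovers tensor rank over $\mathbb F_2$ within a constant factor, is NP-hard to compute, and is typically quadratic in the number of stored bits on tensor targets. Determining its growth on one explicit family is the same problem as determining $\omega_2$. Whether any finite number of $\mathrm{SO}(3)$ heads suffices has the short structural answer of Theorem 3.

## Appendix A. Proof of Theorem 1 (Exact Head-Count Laws)

**Part (a): Construction.** Expanding the norms gives, for $a,b\in\mathbb F_4$,

$$\operatorname{Tr}(a\bar b)=\mathrm N(a+\zeta b)+\mathrm N(a+\zeta^2b). \tag{A.1}$$

Every quadratic form on $V$ is a sum of terms $\operatorname{Tr}(a)\operatorname{Tr}(b)=\operatorname{Tr}(ab)+\operatorname{Tr}(a\bar b)$, with $a,b$ linear over $\mathbb F_4$. Summing over the arguments $x,\zeta x,\zeta^2x$ fixes each Hermitian form and kills $\operatorname{Tr}(ab)$. So $\nu(h)$ is finite by (A.1).

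Write $h=\sum_{j\le k}\mathrm N(\ell_j)w_j$ with $k=\nu(h)$. By nondegeneracy, $\ell=(\ell_j):V\to\mathbb F_4^k$ is injective, and the linear map $\theta:\mathbb F_2^k\to W$ with $e_j\mapsto w_j$ is onto.

Identify $Q_8/\{\pm1\}$ with $\mathbb F_4$ so that a fixed element $t\in2T$ of order 3 acts as $\zeta$. The squaring map of $Q_8$ is then $\mathrm N$. Let $Q\le Q_8^k$ be the preimage of $\ell(V)$, and put
$$F=Q\rtimes\langle(t,\dots,t)\rangle\le\mathrm{SU}(2)^k.$$
The subgroup $\ker\theta\le\{\pm1\}^k$ is central in $F$, and $Q/\ker\theta$ has squaring map $h$. Thus $F/\ker\theta$ is a group $P_h\rtimes C_3$ of the required kind.

This group is unique. Two admissible automorphisms $c,c'$ of $P_h$ differ by an automorphism that is trivial on $V$ and $W$. Such automorphisms form the 2-group $\operatorname{Hom}(V,W)$. So $\langle c\rangle$ and $\langle c'\rangle$ are Sylow 3-subgroups of $\operatorname{Hom}(V,W)\langle c\rangle$, and are conjugate. Hence $\Gamma_h$ is well defined and $m_{\mathrm{SU}(2)}(\Gamma_h)\le\nu(h)$.

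**Part (a): Lower bound.** Let $F\le\mathrm{SU}(2)^m$ be finite and let $\pi:F\to\Gamma_h=P_h\rtimes\langle c\rangle$ be onto. Take a Sylow 2-subgroup $Q$ of $\pi^{-1}(P_h)$, so that $\pi(Q)=P_h$. By the Frattini argument, some element normalizing $Q$ maps into $P_hc$. Its 3-part $t$ does too.

Put $Q_1=[Q,t]$. Its image $[P_h,\pi(t)]$ maps onto $(1-\zeta)V=V$. Since $W=\Phi(P_h)$, we have $\pi(Q_1)=P_h$.

By Proposition 2(a), the $j$th projection of $Q_1$ is trivial unless the $j$th projection of $Q$ is $Q_8$ and $t$ acts on it with order 3. Keep only these $k\le m$ coordinates. In each, identify $Q_8/\{\pm1\}$ with $\mathbb F_4$ so that $t$ acts as $\zeta$. With $Z=Q_1\cap\{\pm1\}^k$, the group $V_1=Q_1/Z$ is an $\mathbb F_4$-subspace of $\mathbb F_4^k$.

The element $t$ centralizes $Z$, and $\zeta$ fixes no nonzero vector of $V$. So $\pi(Z)\le W$, and $\pi$ induces an $\mathbb F_4$-linear surjection $V_1\to V$. Choose an $\mathbb F_4$-linear section $(\ell_1,\dots,\ell_k)$, and extend $\pi|_Z$ to a linear map $\theta:\mathbb F_2^k\to W$. If $y\in Q_1$ lifts $(\ell_j(x))_j$, then
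$$h(x)=\pi(y)^2=\theta(y^2)=\sum_{j\le k}\mathrm N(\ell_j(x))\,\theta(e_j).$$
Hence $\nu(h)\le m$.

**Part (b): Rational heads.** In suitable coordinates $(a,b)$ on $D_4/Z(D_4)$, the squaring map of $D_4$ is $ab$. Moreover, $D_4$ is a group of signed permutation matrices in $\mathrm{SO}(3)$.

Suppose $q=\sum_{j\le k}a_jb_jw_j$. By nondegeneracy, $(a_j,b_j)_j$ embeds $V$ in $(\mathbb F_2^2)^k$, and $\theta:e_j\mapsto w_j$ is onto. Let $F$ be the preimage of $V$ in $D_4^k$. Then $F/\ker\theta$ has squaring map $q$, so $m_{\mathbb Q}(P_q)\le\mu(q)$.

Conversely, let $\pi:F\to P_q$ be as in Proposition 2(c), with $F\le\mathrm{SO}(3,\mathbb Q)^m$. A rotation of order 8 has trace $1\pm\sqrt2$, so every coordinate image of $F$ embeds in $D_4$. The $j$th map $F\to D_4/Z(D_4)$ factors through $F/\Phi(F)=V$, and gives forms $a_j,b_j\in V^*$. We have $\Phi(F)\le Z(D_4)^m=\mathbb F_2^m$, and a lift of $x$ has square $(a_j(x)b_j(x))_j$. Extend $\pi|_{\Phi(F)}$ linearly to $\mathbb F_2^m$ and apply it to this square. The result expresses $q$ with $m$ products.

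**Part (c): Tensor rank.** For $x\in X$ and $y\in Y$,
$$h_T(x,\zeta y)=\operatorname{Tr}(\zeta^2)\,T(x,y)=T(x,y). \tag{A.2}$$
So the values of $h_T$ span $W$. If translation by $(x_0,y_0)$ fixes $h_T$, then $\operatorname{Tr}T(x_0,\bar y)$ and $\operatorname{Tr}T(x,\bar y_0)$ vanish identically. Scaling $x$ and $y$ by $\zeta$ removes the traces, and conciseness gives $x_0=y_0=0$. Thus $h_T$ is nondegenerate. The same argument without traces applies to $q(x,y)=T(x,y)$.

A rank decomposition of $T$ gives $\mu(q)\le R(T)$ directly, and $\nu(h_T)\le2R(T)$ by (A.1).

For the reverse bounds, apply the operation
$$f\mapsto f(x,y)+f(x,0)+f(0,y)$$
to an optimal expression for $q$, or to one for $h_T$ restricted as in (A.2). This operation fixes $T$. It sends a product of two linear forms to a bilinear form of rank at most 2. It sends a norm to a form $\operatorname{Tr}(a(x)\overline{b(y)})$, which also has rank at most 2 over $\mathbb F_2$. Hence $R(T)\le2\mu(q)$ and $R(T)\le2\nu(h_T)$. Parts (a) and (b) finish the proof.

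**Part (d)(i): Minimal rank.** The last two inequalities follow from (2) and Part (c). Let $\pi:F\to P_T$ be as in Proposition 2(c), with $F\le\mathrm{SU}(2)^m$, and put $V=X\oplus Y$.

Conjugate each coordinate into the normalizer of the diagonal circle. Let $a_j\in V^*$ record whether the $j$th coordinate lies off the circle. Then $L=\Phi(F)$ lies in the torus $(\mathbb R/\mathbb Z)^m$, which we write additively. An element above $v\in V$ acts on the torus as $1-2p_v$, where $p_v$ projects onto the coordinates with $a_j(v)=1$. Since $\pi(L)=W$,
$$|W|\le|L/2L|=|\{z\in L:2z=0\}|\le2^m.$$
This proves $\dim W\le m$.

Suppose $\dim W=m$. Then $\ker\pi|_L=2L$, and $L$ contains all the 2-torsion of the torus. Since $W$ is central, $2p_vz\in2L$ for all $z\in L$. It follows that $p_vz\in L$. Taking products of the maps $p_v$ and $1-p_v$, we see that for each $a\in V^*$, the group $L$ is stable under the projection $E_a$ onto the coordinates $\{j:a_j=a\}$.

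These projections sum to the identity. So $W^*=\operatorname{Hom}(L,\mathbb F_2)$ has a basis of functionals $\varphi$, each satisfying $\varphi=\varphi E_a$ for some $a$. If $f,f'\in F$ lie above $\ker a$, their coordinates with $a_j=a$ lie on the circle, and $E_a[f,f']=0$. Thus the alternating form $\varphi([\cdot,\cdot])$ on $V$ vanishes on $\ker a$, and has rank at most 2.

The rank of this alternating form is twice the rank of the bilinear form $\varphi\circ T$. So, in a suitable basis of $W$, every coordinate of $T$ has rank at most one. Hence $R(T)\le\dim W$.

**Part (d)(ii): Integer lifts.** Let a finite 2-group $F\le\mathrm{SO}(3)^m$ map onto $P_T$. Each coordinate image is cyclic or dihedral, so it can be realized by maps $z\mapsto\pm z+t$ of $\mathbb Q/\mathbb Z$. Take elements of $F$ above the basis vectors $x_i$ of $X$ and $y_l$ of $Y$. Lift them to affine maps of $\mathbb Q^m$:
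$$\tilde x_i(z)=(1-2\alpha_i)\odot z+s_i,\qquad \tilde y_l(z)=(1-2\beta_l)\odot z+t_l.$$
Here $\alpha_i,\beta_l\in\{0,1\}^m$, and $\odot$ is the coordinatewise product. The commutator $[\tilde x_i,\tilde y_l]$ is translation by
$$z_{il}=2(s_i\odot\beta_l-\alpha_i\odot t_l).$$

The $z_{il}$ generate a free abelian subgroup of $\mathbb Q^m$. It maps homomorphically to $W$, with $z_{il}\mapsto T(x_i,y_l)$. Lift this homomorphism to $\mathbb Z^{\dim W}$, and extend it to a $\mathbb Q$-linear map $\lambda$ on $\mathbb Q^m$. Then
$$\lambda(z_{il})=\sum_{j=1}^m2(s_{ij}\beta_{lj}-\alpha_{ij}t_{lj})\,\lambda(e_j)$$
is an integer tensor, congruent to $T$ modulo 2, of rational rank at most $2m$. ∎

## Appendix B. Proof of Theorem 2 (Growth and Complexity)

**Part (a): Matrix multiplication.** The tensor $M_n$ is concise, so both growth rates follow from Theorem 1(c).

Suppose $m$ real heads track $P_{M_n}$. By Theorem 1(d), $m\ge n^2$, and some integer tensor $\widetilde M\equiv M_n\pmod2$ has rational rank at most $2m$. Choose an integer $\Delta\geq1$ so that $\Delta\widetilde M$ has a decomposition with $2m$ terms and integer coefficients.

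Apply this decomposition recursively to evaluate $\Delta^k\widetilde M^{\otimes k}$ on inputs in $\{0,1\}$. Level $i$ of the recursion has $(2m)^i$ subproblems, each with $O(n^{2(k-i)})$ entries. The total is $O(k(2m)^k)$ operations on integers of $O(k)$ bits. Dividing by $\Delta^k$ and reducing modulo 2 evaluates $M_{n^k}$. Take $k=\lceil\log_nN\rceil$.

**Part (b): NP-hardness.** By Theorem 1(d)(i) and (3), it suffices to show that deciding $R(T)=\dim W$ is NP-hard for concise $T$. This equality holds exactly when the space of coordinate matrices of $T$ is spanned by its elements of rank one.

Take a 3-CNF formula with $N\ge3$ literal occurrences, and define two affine subspaces of $\mathbb F_2^N$.

- The space $\mathcal A$ consists of the indicator vectors of falsified occurrences, over all assignments.
- The space $\mathcal B$ consists of the vectors whose three entries in each clause sum to 1.

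The formula is satisfiable if and only if some $u\in\mathcal A$ and $v\in\mathcal B$ have disjoint supports. Indeed, such a $v$ marks a true literal in every clause. Conversely, marking exactly one true literal per clause gives such a $v$.

Let $U$ be the linear space of matrices $Z$, indexed by $\{0,\dots,N\}$, such that:

- column 0 lies in the span of $\{1\}\times\mathcal A$;
- row 0 lies in the span of $\{1\}\times\mathcal B$;
- $Z_{pp}=0$ for all $p\ge1$.

The hyperplane $U_0=\{Z\in U:Z_{00}=0\}$ is spanned by its elements supported on column 0, on row 0, or on one off-diagonal entry. All of these have rank at most one. The rank-one elements of $U\setminus U_0$ are exactly the matrices $(1,u)(1,v)^{\top}$ with $u\in\mathcal A$ and $v\in\mathcal B$ of disjoint supports. So $U$ is spanned by rank-one elements if and only if the formula is satisfiable.

Compute a basis of $U$ by linear algebra, and let it give the coordinates of $T$. The values of $T$ span $W$, since these coordinates are independent. If $x^\top Z=0$ for all $Z\in U$, the off-diagonal matrix units force $x_p=0$ for $p\ge1$. An element of $U\setminus U_0$ then forces $x_0=0$. The same holds on the other side, so $T$ is concise.

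**Part (c): Counting.** We first prove a lemma.

**Lemma B.1.** *If $\Psi:\mathbb Q^p\to\mathbb Q^N$ is a polynomial map of degree at most 2, the integer points of its image meet at most $\binom{2N+p}{p}$ residue classes modulo 2.*

*Proof.* Let $\Psi(\theta_1),\dots,\Psi(\theta_M)$ be integer points with distinct residues $r_1,\dots,r_M\in\{0,1\}^N$. Put $f_k(z)=\prod_i(z_i+r_{k,i}+1)$. The integer matrix $(f_k(\Psi(\theta_l)))_{k,l}$ is the identity modulo 2, so it is nonsingular. Hence the $f_k\circ\Psi$ are linearly independent polynomials of degree at most $2N$ in $p$ variables. ∎

Put $D=\lfloor n^2/20\rfloor$, and fix a Sylow 2-subgroup $S$ of the symmetric group on $D$ letters. Then $|S|\le2^D$. Suppose that $P_T$ divides $\mathrm U(D)$. By Proposition 2(b)–(c), it is a quotient of a subgroup of $(\mathbb Q/\mathbb Z)^D\rtimes S$.

Choose lifts $\tilde x_i,\tilde y_l\in\mathbb Q^D\rtimes S$ of elements above the $2n$ basis vectors. The group they generate has a homomorphism $\pi$ to $P_T$. The commutators $c_{il}=[\tilde x_i,\tilde y_l]$ satisfy $\pi(c_{il})=T(x_i,y_l)$. We describe $T$ by three pieces of data.

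1. *The permutation parts of the $2n$ lifts.* There are at most $2^{2nD}$ choices. They determine the permutation parts of the $c_{il}$. Since $|S|\le2^D$, the group generated by the latter is generated by at most $D$ of them, indexed by a set $B$. Fix $B$, and fix words $u_{il}$ in $(c_b)_{b\in B}$ with the same permutation parts as $c_{il}$. Make both choices as functions of the permutation data alone.

2. *The values $\pi(c_b)\in W$ for $b\in B$.* There are at most $2^{nD}$ choices. They determine every $\pi(u_{il})$.

3. *The values $\pi(c_{il}u_{il}^{-1})\in W$.* The element $c_{il}u_{il}^{-1}$ is translation by a vector $z_{il}$. Given the permutation data, $z_{il}$ is a fixed linear function of the $2nD$ translation coordinates of the lifts. As in the proof of Theorem 1(d)(ii), some linear map $\lambda:\mathbb Q^D\to\mathbb Q^n$ sends each $z_{il}$ to an integer lift of its image in $W$. So $(\lambda z_{il})_{i,l}$ is an integer value of a fixed quadratic map in $p=3nD$ variables. Lemma B.1, with $N=n^3$, bounds the number of choices.

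These data determine $T$. We have $p\le0.15N$, and $(e(2N+p)/p)^p$ increases with $p$. So the number of possible $T$ is at most
$$2^p\binom{2N+p}{p}\le\Bigl(2e\cdot\frac{2.15}{0.15}\Bigr)^{0.15N}<78^{0.15N}<2^{0.95N},$$
out of $2^N$ tensors. A union bound shows that a fraction at most $3\cdot2^{n-n^2}$ of tensors are not concise.

For every remaining $T$, the inclusion $\mathrm{SU}(2)^m\le\mathrm U(2m)$ gives the lower bound on heads. Theorem 1(d)(i) and $R(T)\le n^2$ give the upper bound. ∎

## Appendix C. Proof of Theorem 3 (Classification and Universal Bounds)

We first treat 2-groups. For $a,v\in\{0,1\}^k$, write $\chi_a(v)=(-1)^{a\cdot v}$.

**Lemma C.1 (Sparse Lifts).** *Let $B$ be a finite abelian group with $\log_2|B|<2^{j+1}$, where $j\ge-1$. Let $\gamma_1,\dots,\gamma_k$ be commuting automorphisms with $\gamma_i^2=1$. For any $b\in B$ and homomorphism $\lambda:B\to\mathbb Q/\mathbb Z$, the function*
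$$f(v)=\lambda(\gamma_1^{v_1}\cdots\gamma_k^{v_k}b)$$
*is congruent modulo 1 to a rational combination of at most $s(k,j)=\sum_{i=0}^j2^i\binom ki$ characters $\chi_a$.*

*Proof.* If $j=-1$, then $B=0$. If $k=0$, then $f$ is constant. Otherwise we use induction on $k$.

Since $(\gamma_k-1)(\gamma_k+1)=0$, we have $|(\gamma_k-1)B|\cdot|(\gamma_k+1)B|\le|B|$. Choose $\varepsilon=\pm1$ so that $B'=(\gamma_k-\varepsilon)B$ has order at most $|B|^{1/2}$. This subgroup is invariant under every $\gamma_i$. The identity $\gamma_k^{v_k}=\varepsilon^{v_k}+v_k(\gamma_k-\varepsilon)$ gives
$$f=\varepsilon^{v_k}f_0+v_kf_1.$$
Here $f_0$ and $f_1$ are functions of the same kind in $k-1$ variables, for the groups $B$ and $B'$ respectively.

Multiplication by an integer-valued function preserves congruence modulo 1. The factor $\varepsilon^{v_k}$ is one character, and $v_k=(1-(-1)^{v_k})/2$ uses two. So $s(k-1,j)+2s(k-1,j-1)=s(k,j)$ characters suffice. ∎

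**Lemma C.2.** *Let $P$ have order $2^n>1$ and commuting squares, and let $P/\Phi(P)$ have rank $r$. Then $m_{\mathrm{SO}(3)}(P)\le r+2n^{3+\log_2n}$.*

*Proof.* The group $A=\Phi(P)$ is abelian, and we write it additively. Choose generators $g_1,\dots,g_r$ of $P$, and let $\gamma_i$ be conjugation by $g_i$ on $A$. These automorphisms commute and square to 1. For $v\in\{0,1\}^r$, put
$$\sigma(v)=g_1^{v_1}\cdots g_r^{v_r},\qquad \gamma_{<l}^v=\gamma_1^{v_1}\cdots\gamma_{l-1}^{v_{l-1}},\qquad \kappa_i(v)=\sigma(v)\,g_i\,\sigma(v\oplus e_i)^{-1}\in A.$$
Move $g_i$ past $g_{i+1}^{v_{i+1}}\cdots g_r^{v_r}$, using $[xy,g]=x[y,g]x^{-1}[x,g]$. This gives
$$\kappa_i(v)=v_i\,\gamma_{<i}^v(g_i^2)+\sum_{l>i}v_l\,\gamma_{<l}^v([g_l,g_i]). \tag{C.1}$$

Choose at most $n-r$ homomorphisms $\lambda:A\to\mathbb Q/\mathbb Z$ with trivial common kernel. Apply Lemma C.1 with $j=\lfloor\log_2n\rfloor$, noting that
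$$s(r,j)\le n^j\sum_{i\geq0}2^i/i!\le8n^{\log_2n}.$$
As $i$ varies, (C.1) has $r(r+1)/2$ terms, and each prefactor $v_l$ at most doubles the number of characters. So for each $\lambda$ there is a set $\mathcal S_\lambda$ of at most $8r(r+1)n^{\log_2n}$ vectors, and there are rationals $c_{\lambda,a,i}$, such that
$$\lambda(\kappa_i(v))\equiv\sum_{a\in\mathcal S_\lambda}c_{\lambda,a,i}\,\chi_a(v)\pmod1\qquad\text{for all }i,v. \tag{C.2}$$

Use $r$ heads to record the parity of the number of occurrences of each generator. Add one head for each pair $(\lambda,a)$ with $a\in\mathcal S_\lambda$, in which $g_i$ acts on the circle $\mathbb R/\mathbb Z$ by
$$z\mapsto(-1)^{a_i}z+c_{\lambda,a,i}.$$
The isometry group $\mathrm O(2)$ of the circle embeds in $\mathrm{SO}(3)$. Since the $c_{\lambda,a,i}$ are rational, these transitions generate a finite group $F\le\mathrm{SO}(3)^m$, with
$$m\le r+8(n-r)r(r+1)n^{\log_2n}\le r+2n^{3+\log_2n}.$$

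Consider a word $g_{i_1}\cdots g_{i_N}$, and let $v^{(t)}$ be the parity vector of its first $t$ letters. By telescoping, its value in $P$ is $b\,\sigma(v^{(N)})$, where $b=\sum_t\kappa_{i_t}(v^{(t-1)})$. In head $(\lambda,a)$, the corresponding composition has translation part
$$\sum_t\chi_a(v^{(t-1)})\,c_{\lambda,a,i_t}.$$
By (C.2), the sum of these translation parts over $a\in\mathcal S_\lambda$ is $\lambda(b)$.

A word that is trivial in $F$ therefore has $v^{(N)}=0$ and $b=0$, so it is trivial in $P$. The pairs of values of words form a subgroup of the finite group $F\times P$, and this subgroup meets $1\times P$ trivially. It is thus the graph of a surjection $F\to P$. ∎

**Part (a): Necessity.** Let $G$ be a quotient of a finite group $F\le\mathrm{SO}(3)^m$. The projection of $F$ to its $A_5$ coordinates is a subdirect product of copies of $A_5$, so it is isomorphic to some $A_5^{\,k'}$. The projection $F'$ to the other coordinates is solvable. The two have no common nontrivial quotient, so $F=A_5^{\,k'}\times F'$ by Goursat's lemma.

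If $J\trianglelefteq F$, its projection to $A_5^{\,k'}$ equals $[J,A_5^{\,k'}]$ and hence lies in $J$. So $G\cong A_5^{\,k}\times G_1$, with $G_1$ a quotient of $F'$.

In each $A_4$ or $S_4$ coordinate, the normal Klein four-group is an irreducible two-dimensional $\mathbb F_2[F']$-module. Let $E'$ be the intersection of $F'$ with the product of these four-groups. As a submodule of their direct sum, $E'$ is itself a direct sum of such modules. So is its image $E$ in $G_1$. The group $F'/E'$ embeds in a product of cyclic and dihedral groups, so squares commute in $G_1/E$.

In a finite group with commuting squares, the elements of odd order are squares, and so form an abelian normal subgroup. Hence $ES_3\trianglelefteq G_1$ for a Sylow 3-subgroup $S_3$ of $G_1$. The Frattini argument gives $G_1=EH$, where $H=N_{G_1}(S_3)$.

An irreducible subgroup of $\mathrm{GL}_2(\mathbb F_2)$ contains an element of order 3, which fixes no nonzero vector. Thus $E\cap H=C_E(S_3)=1$. So $G_1=E\rtimes H$, and $H\cong G_1/E$ has commuting squares.

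**Part (a): Sufficiency.** Let $G=A_5^{\,k}\times(E\rtimes H)$. Write $H=O\rtimes P$, where $O$ is the abelian subgroup of elements of odd order and $P$ is a Sylow 2-subgroup of $H$. Squares in $P$ centralize $O$, so $P$ acts on $O$ through commuting involutions. Since $|O|$ is odd, $O$ is a direct sum of cyclic groups, on each of which $P$ acts by signs.

Each cyclic summand $C$ gives a homomorphism $G\to C\rtimes\{\pm1\}$. Each irreducible summand $E_i$ of $E$ gives a homomorphism $G\to E_i\rtimes\mathrm{GL}(E_i)\cong S_4$. Together with the projections to $P$ and to the copies of $A_5$, these give an embedding
$$G\hookrightarrow P\times\mathrm{SO}(3)^s,\qquad s\le\log_3[G:P]. \tag{C.3}$$
The bound on $s$ holds because each added coordinate accounts for a factor of at least 3 in $[G:P]$. Lemma C.2 applied to $P$ now gives $m_{\mathrm{SO}(3)}(G)<\infty$.

**Part (a): The group of order 96.** Let $G=\mathbb F_4^2\rtimes(C_3\times C_2)$, where $C_3$ acts by scalars and $C_2$ swaps the coordinates. Its odd Sylow subgroups are cyclic, and it has no nontrivial normal subgroup of odd order. All 30th powers lie in the abelian group $\mathbb F_4^2$. So it satisfies the three laws of [1].

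The squares of $G$ generate $\mathbb F_4^2\rtimes C_3$, whose commutator subgroup is $\mathbb F_4^2$. A decomposition as in (a) would therefore force $\mathbb F_4^2\le E$, making $\mathbb F_4^2$ a semisimple module for $C_3\times C_2$. A central involution acts trivially on every semisimple module in characteristic 2, but the swap acts nontrivially.

**Part (b).** We may assume $P\le S$. Head counts are monotone under taking subgroups, so (C.3) gives the comparison with $S$. Combining (C.3) with Lemma C.2 gives the universal bound, since $r+s\le\log_2|G|$.

Now suppose that $\Phi(S)$ is elementary abelian and central in $S$. A nonzero vector whose translation fixes the squaring map of $S$ lifts to a central involution outside $\Phi(S)$. This involution generates a direct factor. Splitting off all such factors gives $S=P_q\times C_2^{\,t}$, with $q$ nondegenerate. There are $d(d+1)/2$ quadratic monomials in $d$ variables, so Theorem 1(b) gives $m_{\mathrm{SO}(3)}(S)\le n(n+1)/2$.

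**Part (c).** Both $P/\Phi(P)$ and $\Phi(P)$ are abelian, and an abelian group needs at most one head per cyclic factor. By Proposition 1(b), a Depth-2 cascade tracks $P$ with at most $\log_2|P|$ heads. Place the $s$ remaining heads of (C.3) in the first layer. The total is at most $\log_2|G|$. ∎
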